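# The Logic of Ignorance of Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fine showed that in **S4**, an agent who is second-order ignorant is ignorant at every order. This collapse disappears under the neighborhood semantics that Fan uses for Fitchean and first-order ignorance, so ignorance of every order becomes a separate notion. We add an operator for it to Fan's single-agent language, and axiomatize the valid formulas over Fan's six classes of frames and over factive filters. Over factive filters (equivalently, reflexive Kripke frames), an unfolding axiom and a replacement rule suffice, with no induction principle. The same holds over all frames, over frames closed under complements, and over frames containing the unit. Over monotone frames, quasi-filters and filters, we give complete systems with infinitely many further schemas, and show that finitely many schemas cannot suffice when the rules are modus ponens and replacement. All seven logics have the finite model property and are decidable, although the new operator is not definable in monadic second-order logic even on finite reflexive trees.

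## 1 Introduction

An agent is *ignorant whether* $\varphi$, written $\nabla\varphi$, if she knows neither $\varphi$ nor its negation. This is the epistemic reading of the contingency operator [6, 11, 15]. It can be iterated: $\nabla\nabla\varphi$ is second-order ignorance, $\nabla\nabla\nabla\varphi$ is third-order ignorance, and so on. Fine [7] shows that in **S4** the second order already implies all the others, and he compares this situation to a black hole.

Fan [3] takes the collapse as a reason to work in weaker logics. He combines $\nabla$ with the operator $\bullet$ of Fitchean ignorance, which says that a proposition is an unknown truth, and axiomatizes the pair over six classes of neighborhood frames. In none of these classes does the hierarchy collapse. But an agent may still be ignorant at every order, and now no single order expresses this. We therefore ask: *what is the logic of ignorance of every order, once the hierarchy no longer collapses?*

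Write $\nabla^\omega\varphi$ for the infinite conjunction $\nabla\varphi\wedge\nabla^2\varphi\wedge\cdots$. One law is evident:

$$\text{U}\qquad\nabla^\omega\varphi\leftrightarrow\nabla\varphi\wedge\nabla^\omega\nabla\varphi.$$

By analogy with common knowledge, one expects to need an induction principle too, since U remains valid if $\nabla^\omega\varphi$ is read as $\bot$. Our main result is that none is needed when knowledge is normal and factive but is not assumed to be introspective. In that case U and replacement of equivalents, added to the base logic, prove every valid formula. The same is true for Fan's three non-monotone classes (Theorems 12 and 19).

The three remaining classes lie between these extremes and behave differently. For monotone frames, quasi-filters and filters, we obtain completeness by adding an infinite family of schemas (Theorem 19). With modus ponens and replacement as the rules, no finite family will do (Theorem 22). In all seven cases the logic has the finite model property and is decidable (Corollary 20).

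To our knowledge, the logic of $\nabla^\omega$ has not been studied before. Finite iterations of contingency go back to Montgomery and Routley [11, 12]. Recent axiomatizations treat Rumsfeld ignorance [4] and broad families of operators defined by finite modal terms [2]. In Bobzien's theory of vagueness [1], every borderline case is borderline at every order, so the infinite conjunction again collapses. The closest work is that of Fan, Grossi, Kooi, Su and Verbrugge [5] on commonly knowing whether. For a single agent, one of their operators expresses ignorance at *no* order. On reflexive frames it is definable from common knowledge, and their system for **S5** has an induction axiom. By contrast, $\nabla^\omega$ lies outside the modal $\mu$-calculus (Proposition 6), so completeness theorems for fixpoint logics such as [13] do not apply.

The main difficulty is that $\nabla$ is not monotone, and that the iterates of different formulas must be controlled in one model. We first remove all provable coincidences between these iterates. We then show that, at high orders, the remaining iterates can be made to follow prescribed periodic patterns independently of each other.

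Section 2 gives the syntax and semantics, and Section 3 treats expressivity. Section 4 presents the systems and proves them complete. Section 5 proves the failure of finite axiomatizability, and Section 6 lists some open questions.

## 2 Syntax and Neighborhood Semantics

Let $\mathbf P$ be a countably infinite set of propositional variables, and let $p$ range over it.

**Definition 1 (Language).** The language $\mathcal L(\nabla,\bullet,\nabla^\omega)$ is given by

$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\nabla\varphi\mid\bullet\varphi\mid\nabla^\omega\varphi.$$

We write $\nabla^n\varphi$ for $\varphi$ preceded by $n$ copies of $\nabla$, and abbreviate

$$\Delta\varphi:=\neg\nabla\varphi,\qquad\circ\varphi:=\neg{\bullet}\varphi,\qquad W\varphi:={\bullet}\neg\varphi\wedge\Delta\varphi,\qquad\varphi^{(m)}:=\nabla^\omega\nabla^m\varphi.$$

The formula $\varphi^{(m)}$ expresses ignorance at every order above $m$. The operator $W$ is a version of the false belief operator of [14].

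An *$\omega$-subformula* is a subformula of the form $\nabla^\omega\psi$. The *depth* of a formula is the nesting depth of its modal operators. Its *rank* is the ordinal defined like depth, except that $\operatorname{rk}(\nabla^\omega\psi)=\operatorname{rk}(\psi)+\omega$. Thus every $\nabla^n\psi$ has lower rank than $\nabla^\omega\psi$.

**Definition 2 (Neighborhood structures).** A *frame* is a pair $\langle S,N\rangle$ with $S\ne\emptyset$ and $N:S\to\mathcal P(\mathcal P(S))$. A *model* adds a valuation. A frame has one of the following properties if every $N(s)$ has it:

- $(n)$: $S\in N(s)$;
- $(i)$, $(s)$, $(c)$: $N(s)$ is closed under binary intersections, supersets, complements, respectively;
- $(t)$: every member of $N(s)$ contains $s$.

A frame is *monotone* if it has $(s)$, a *quasi-filter* if it has $(s)$ and $(i)$, and a *filter* if it has $(s)$, $(i)$ and $(n)$. A filter with $(t)$ is *factive*.

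We identify a Kripke frame $\langle S,R\rangle$ with the filter in which $N(s)$ consists of the supersets of $R(s)$. This filter is factive exactly when $R$ is reflexive.

**Definition 3 (Semantics).** Let $\varphi^{\mathcal M}$ be the truth set of $\varphi$ in a model $\mathcal M$. The Boolean clauses are standard, and

$$\begin{array}{lll}
\mathcal M,s\vDash\nabla\varphi&\iff&\varphi^{\mathcal M}\notin N(s)\text{ and }S\setminus\varphi^{\mathcal M}\notin N(s),\\
\mathcal M,s\vDash\bullet\varphi&\iff&s\in\varphi^{\mathcal M}\text{ and }\varphi^{\mathcal M}\notin N(s),\\
\mathcal M,s\vDash\nabla^\omega\varphi&\iff&\mathcal M,s\vDash\nabla^n\varphi\text{ for all }n\ge1.
\end{array}$$

Note that if $W\varphi$ is true at $s$, then $\varphi^{\mathcal M}\in N(s)$.

## 3 Expressivity

We first introduce the finite models used in most of the paper.

**Definition 4 (Trees).** *Trees* are generated by two constructions. In both, $v\subseteq\mathbf P$ is the set of variables true at the new root.

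- If $G$ is a finite set of trees, then $[v;G]$ is a tree with a *looped* root. A set is a neighborhood of the root if it contains that root and the roots of all members of $G$.
- If $G_1,\dots,G_g$ are finite nonempty sets of trees, $g\ge0$, then $\langle v;G_1,\dots,G_g\rangle$ is a tree with a *plain* root. A set is a neighborhood of the root if, for some $j$, it contains the roots of all members of $G_j$.

The sets $G$ and $G_j$ are *groups*, and their members are *children*. The children are placed on disjoint domains, and their neighborhoods are closed under supersets in the enlarged domain. This changes no truth value at their nodes. We write $T\vDash\varphi$ for truth at the root of $T$.

Every tree is a finite monotone model. If all its nodes are looped, it is a reflexive Kripke model, and we call it a *reflexive tree*. We write $O$ for the one-point tree $[\emptyset;\emptyset]$.

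The *$\psi$-trace* of $T$ is the binary sequence $x$ with $x_n=1$ iff $T\vDash\nabla^n\psi$. The semantics gives two rules.

- **(L)** At a looped root, $x_{n+1}=0$ iff every child has the digit $x_n$ at position $n$.
- **(P)** At a plain root, $x_{n+1}=0$ iff in some group all children have the same digit at position $n$.

**Proposition 5.** Every trace of a tree is eventually periodic, with a power of $2$ as a period.

*Proof.* By induction on the tree. Let the children's traces have eventual period $q$. At a plain root, (P) gives the same period. At a looped root, (L) gives $x_{n+q}=f_n(x_n)$ for large $n$, where $f_n:\{0,1\}\to\{0,1\}$ depends only on $n$ modulo $q$. Every such map satisfies $f^3=f$, so $2q$ is an eventual period. ∎

For the next result, view a reflexive tree as a structure with a child relation and a predicate for $p$.

**Proposition 6.** No sentence of monadic second-order logic (MSO) defines $\nabla^\omega p$ on finite reflexive trees. Hence, over reflexive Kripke models, $\nabla^\omega p$ is expressible neither by $\nabla$ and $\bullet$ nor in the modal $\mu$-calculus.

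*Proof.* Put

$$L_0=[\{p\};\{O\}],\qquad L_{a+1}=[\emptyset;\{O,L_a\}],\qquad R_b=[\{p\};\{L_0,L_b\}].$$

By (L), the $p$-trace of $L_a$ is $0^a111\cdots$, and that of $R_b$ has zeros exactly at $b+1,b+3,\dots$. Let $T_{a,b}=[\{p\};\{L_a,R_b,R_{b+1}\}]$. Its trace consists of ones iff at every position some child has a zero. So $T_{a,b}\vDash\nabla^\omega p$ iff $a>b$.

For each $d$ there are finitely many MSO theories of quantifier rank $d$, and replacing a subtree by one with the same theory preserves the theory of the whole tree [10, Ch. 7]. Choose $a<a'$ such that $L_a$ and $L_{a'}$ have the same theory. Then so do $T_{a,a}$ and $T_{a',a}$, but they disagree on $\nabla^\omega p$. The last claim follows because both languages translate into MSO. ∎

The tree $T_{a,a}$ satisfies $\nabla p,\dots,\nabla^ap$ but not $\nabla^{a+1}p$. Closing its neighborhoods under complements does not affect these formulas. So in each class considered below, $\{\nabla^np\mid n\ge1\}\cup\{\neg\nabla^\omega p\}$ is finitely satisfiable but not satisfiable. Strong completeness is therefore impossible for a finitary system, and "complete" will mean that all valid formulas are provable.

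## 4 Axiomatizations

### 4.1 Proof systems and Soundness

The following schemas are from [3, Sec. 5].

$$\begin{array}{ll}
\text{E1}&\nabla\varphi\leftrightarrow\nabla\neg\varphi\\
\text{E2}&\bullet\varphi\to\varphi\\
\text{E3}&\nabla\varphi\to\bullet\varphi\vee{\bullet}\neg\varphi\\
\text{E4}&\bullet\varphi\to\nabla\varphi\\
\text{N}&\circ\top\\
\text{M1}&\nabla(\varphi\vee\psi)\wedge\nabla(\neg\varphi\vee\chi)\to\nabla\varphi\\
\text{M2}&\bullet(\varphi\vee\psi)\wedge\bullet(\neg\varphi\vee\chi)\to\nabla\varphi\\
\text{M3}&\bullet(\varphi\vee\psi)\wedge\nabla(\neg\varphi\vee\chi)\to\nabla\varphi\\
\text{M4}&\circ\varphi\wedge\varphi\to\Delta(\varphi\vee\psi)\wedge\circ(\varphi\vee\psi)\\
\text{R1}&\Delta\varphi\wedge\Delta\psi\to\Delta(\varphi\wedge\psi)\\
\text{R2}&\circ\varphi\wedge\circ\psi\to\circ(\varphi\wedge\psi)
\end{array}$$

**Definition 7 (Base systems).** Every base system has all tautologies, modus ponens, and replacement of provable equivalents under $\nabla$ and $\bullet$. Its further axioms and its class of frames are as follows.

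| $\Lambda$ | Axioms | Frames for $\Lambda$ |
|---|---|---|
| $\mathbf E$ | E1–E3 | all frames |
| $\mathbf E_c$ | $\mathbf E$ + E4 | $(c)$-frames |
| $\mathbf{EN}$ | $\mathbf E$ + N | $(n)$-frames |
| $\mathbf M$ | $\mathbf E$ + M1–M4 | monotone frames |
| $\mathbf R$ | $\mathbf M$ + R1, R2 | quasi-filters |
| $\mathbf K$ | $\mathbf R$ + N | filters |
| $\mathbf T$ | $\mathbf K$ + E4 | factive filters |

Fan [3] proves the first six sound and strongly complete for their classes, in the language without $\nabla^\omega$. We rely only on soundness. The seventh is sound because E4 is valid on $(t)$-frames.

For the non-factive monotone systems we need formulas which exclude ignorance at all high orders. Let $\mathcal Z_0(\varphi)=\{\bot\}$. Let $\mathcal Z_{m+1}(\varphi)$ consist of the finite nonempty disjunctions of formulas of the forms

$$\zeta,\qquad W(\zeta\wedge\chi),\qquad W(\varphi^{(m)}\wedge\chi),$$

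where $\zeta\in\mathcal Z_m(\varphi)$ and $\chi$ is arbitrary. These sets increase with $m$.

**Definition 8.** The system $\Lambda^\omega$ consists of the schemas and rules of $\Lambda$ over $\mathcal L(\nabla,\bullet,\nabla^\omega)$, the axiom U, and replacement of provable equivalents under $\nabla^\omega$. For $\Lambda\in\{\mathbf M,\mathbf R,\mathbf K\}$, and only for these, it also has the axioms

$$\text{Z}\qquad\nabla\varphi^{(m)}\wedge\nabla\zeta\to\varphi^{(m+1)}\qquad(m\ge0,\ \zeta\in\mathcal Z_m(\varphi)).$$

Intuitively, the antecedent of Z leaves two possibilities open. In one the agent is ignorant at every high order, and in the other at none. So she cannot tell, for any high order, whether she is ignorant at that order.

Iterating U gives

$$\vdash\nabla^\omega\varphi\leftrightarrow\nabla\varphi\wedge\dots\wedge\nabla^m\varphi\wedge\varphi^{(m)}.\tag{1}$$

Also $\vdash\varphi^{(m)}\to\varphi^{(m+1)}$, and $\vdash\varphi^{(m)}\to\nabla^n\varphi$ for $n>m$.

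**Proposition 9.** $\Lambda^\omega$ is sound with respect to the frames for $\Lambda$.

*Proof.* Only Z needs an argument. We first show, by induction on $m$, that on monotone frames each $\zeta\in\mathcal Z_m(\varphi)$ implies $\neg\nabla^n\varphi$ for all $n>m$. This is trivial for $m=0$. For the step, let $n>m$ and $\zeta\in\mathcal Z_m(\varphi)$. The formula $\zeta\wedge\chi$ implies $\neg\nabla^n\varphi$, and $\varphi^{(m)}\wedge\chi$ implies $\nabla^n\varphi$. If $W$ holds of either formula, then its truth set is a neighborhood, so $\nabla^{n+1}\varphi$ fails by monotonicity. Also $\zeta$ itself implies $\neg\nabla^{n+1}\varphi$.

Now let $\nabla\varphi^{(m)}\wedge\nabla\zeta$ hold at $s$, and let $n>m$. The truth sets of $\nabla^n\varphi$ and $\neg\nabla^n\varphi$ are included in those of $\neg\zeta$ and $\neg\varphi^{(m)}$, respectively. The latter are not in $N(s)$, so neither are the former. Hence $\nabla^{n+1}\varphi$ holds at $s$. ∎

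### 4.2 Reduced formulas

Fix one of the seven systems. Call $\theta$ *reduced* if no provably equivalent formula has fewer distinct $\omega$-subformulas. Every formula is provably equivalent to a reduced one.

**Lemma 10.** Let $\theta$ be reduced, with distinct $\omega$-subformulas $\nabla^\omega\psi_1,\dots,\nabla^\omega\psi_k$. Then:

(a) $\nabla^m\psi_i$ is consistent for all $m\ge1$;

(b) $\nvdash\nabla^m\psi_i\leftrightarrow\nabla^n\psi_j$ for all $i\ne j$ and $m,n\ge0$.

*Proof.* (a) Otherwise $\vdash\neg\nabla^\omega\psi_i$ by (1). Replacing $\nabla^\omega\psi_i$ by $\bot$ then lowers the number of $\omega$-subformulas.

(b) Suppose that the equivalence is provable. We may assume that $\psi_i$ is no longer than $\psi_j$, so that neither $\nabla^\omega\psi_i$ nor $\nabla^\omega\psi_j$ occurs in $\psi_i$. Put $\gamma=\psi_i^{(m)}$. By replacement, $\vdash\gamma\leftrightarrow\psi_j^{(n)}$. Let $\tau$ be the translation that fixes variables and commutes with all connectives, except that

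$$\tau(\nabla^\omega\psi_i)=\gamma\wedge\bigwedge_{l=1}^m\nabla^l\psi_i,\qquad\tau(\nabla^\omega\psi_j)=\gamma\wedge\bigwedge_{l=1}^n\nabla^l\tau(\psi_j).$$

By (1), $\vdash\theta\leftrightarrow\tau(\theta)$. Each $\omega$-subformula of $\tau(\theta)$ is $\gamma$ or is $\nabla^\omega\tau(\psi_h)$ with $h\ne i,j$. There are at most $k-1$ of these, a contradiction. ∎

### 4.3 Classical logic and its non-monotone extensions

In this part, $\Lambda\in\{\mathbf E,\mathbf E_c,\mathbf{EN}\}$. We first show that the iterates of a formula can provably cycle only by passing through $\bot$.

**Lemma 11.** If $\vdash\varphi\leftrightarrow\nabla^n\varphi$ for some $n\ge1$, then $\vdash\neg\nabla^m\varphi$ for some $m\ge1$.

*Proof.* In the Lindenbaum algebra, $[\varphi]$ lies on a cycle of $\nabla$. Let $n$ be the length of the cycle. Choose $\chi$ of least rank with $[\chi]$ on the cycle, and put $b=[\nabla^{n-1}\chi]$. Let $D$ be the set of elements $x$ such that one of $x,\nabla x,\nabla^2x,\dots$ belongs to $\{b,\neg b\}$.

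Modify the algebra by setting $\nabla$ and $\bullet$ to $0$ on $\{b,\neg b\}$, and $\nabla^\omega$ to $0$ on $D$. The schemas of $\Lambda$ remain valid, by inspection. So does U: both sides are $0$ on $\{b,\neg b\}$, and any other $x$ belongs to $D$ iff $\nabla x$ does. Hence all theorems are valid in the modified algebra.

Evaluate each variable $p$ as $[p]$. No formula of lower rank than $\chi$ represents $b$ or $\neg b$. So the arguments of $\nabla$ and $\bullet$ in $\chi$ avoid $\{b,\neg b\}$, and the arguments of $\nabla^\omega$ in $\chi$ avoid $D$. Thus $\chi$ still has the value $[\chi]$.

For $l<n-1$ we have $[\nabla^l\chi]\notin\{b,\neg b\}$, since otherwise $[\nabla^{l+1}\chi]=[\chi]$. Therefore $\nabla^{n-1}\chi$ has the value $b$, and $\nabla^n\chi$ has the value $0$. As $\chi\leftrightarrow\nabla^n\chi$ is a theorem, $[\chi]=0$. So the cycle contains $0$. ∎

**Theorem 12.** For $\Lambda\in\{\mathbf E,\mathbf E_c,\mathbf{EN}\}$, the system $\Lambda^\omega$ is sound and complete with respect to the frames for $\Lambda$, and with respect to the finite ones.

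*Proof.* Let $\theta$ be consistent and reduced, with $\omega$-subformulas $\nabla^\omega\psi_1,\dots,\nabla^\omega\psi_k$. For distinct pairs $(i,m)$ and $(j,n)$, the formula $\nabla^m\psi_i$ is provably equivalent neither to $\nabla^n\psi_j$ nor to its negation. Otherwise $\vdash\nabla^{m+1}\psi_i\leftrightarrow\nabla^{n+1}\psi_j$. Then $i=j$ by Lemma 10(b), and Lemma 11 contradicts Lemma 10(a). In particular, no $\nabla^\omega\psi_i$ is a theorem.

Choose $n_0\ge1$ so that no $\nabla^{n_0}\psi_i$ is provably equivalent to $\top$, to a subformula of $\theta$, or to the negation of one of these. Let $\Sigma$ consist of $\top$, the subformulas of $\theta$, the formulas $\nabla^n\psi_i$ with $n<n_0$, and the negations of all these.

Take a finite set $S_0$ of maximal consistent sets which realizes every consistent assignment of truth values to $\Sigma$ and the formulas $\nabla^{n_0}\psi_i$. Put $S=S_0\times\{0,1\}^k$, and define

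$$\|\chi\|=\{(s,b)\in S\mid\chi\in s\},\qquad X_i=\|\nabla^{n_0}\psi_i\|,\qquad F_i^e=\|\nabla^\omega\psi_i\|\cup\{(s,b)\mid b_i=e\}.$$

Let $V(p)=\|p\|$, and write $\boxdot\chi$ for $\circ\chi\wedge\Delta\chi$. The neighborhoods of $w=(s,b)$ are:

1. the sets $\|\chi\|$ with $\chi\in\Sigma$ and $\boxdot\chi\in s$, as in Fan's canonical model;
2. $X_i$ and its complement, if $w\notin F_i^0$;
3. $F_i^0$, $F_i^1$ and their complements, if $w\notin F_i^1$.

Different clauses, and different indices $i$, concern different sets. For the $X_i$ this follows from the choice of $n_0$ and $S_0$. The sets in clause 3 depend on the bit $b_i$ and on no other bit, while the remaining sets depend on no bit.

By E1–E3,

$$\vdash\nabla\chi\leftrightarrow\neg{\boxdot}\chi\wedge\neg{\boxdot}\neg\chi\qquad\text{and}\qquad\vdash\bullet\chi\leftrightarrow\chi\wedge\neg{\boxdot}\chi.$$

Viewing the modalities as operations on sets, we obtain $\nabla\|\chi\|=\|\nabla\chi\|$ and $\bullet\|\chi\|=\|{\bullet}\chi\|$ for $\chi\in\Sigma$. Moreover $\nabla X_i=F_i^0$ and $\nabla F_i^0=\nabla F_i^1=F_i^1$. Thus the successive images of $\|\psi_i\|$ under $\nabla$ are

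$$\|\nabla\psi_i\|,\ \dots,\ \|\nabla^{n_0}\psi_i\|,\ F_i^0,\ F_i^1,\ F_i^1,\ \dots$$

By (1), their intersection is $\|\nabla^\omega\psi_i\|$. It follows by induction that each subformula $\chi$ of $\theta$ has truth set $\|\chi\|$. So $\theta$ is satisfied.

With E4, $\boxdot\chi$ is equivalent to $\Delta\chi$, so the frame has $(c)$. With N, $\boxdot\top$ is provable, so the frame has $(n)$. ∎

### 4.4 Monotone, regular, normal and factive logics

In this part, $\Lambda\in\{\mathbf M,\mathbf R,\mathbf K,\mathbf T\}$. Every tree is an *$\mathbf M$-tree*. In an *$\mathbf R$-tree* every plain node has at most one group, and in a *$\mathbf K$-tree* it has exactly one. A *$\mathbf T$-tree* is a reflexive tree. So each $\Lambda$-tree is based on a frame for $\Lambda$. We shall satisfy every consistent formula in a $\Lambda$-tree.

#### 4.4.1 Canonical cells

The letters $s,t$ now range over maximal consistent sets. A formula *holds throughout* a set of these if it belongs to every member. A nonempty set of formulas is *directed* if any two of its members are provably implied by some member. The next lemma adapts Fan's canonical neighborhood function [3, Sec. 5], whose quantification over disjuncts goes back to Kuhn [9].

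**Lemma 13.** To each $s$ one can assign a set $\kappa(s)$ of formulas, closed under provable consequence, and a family of nonempty sets of the form $\{t\mid\Gamma\subseteq t\}$, called the *cells* of $s$, such that:

(a) $\nabla\varphi\in s$ iff $\varphi,\neg\varphi\notin\kappa(s)$, and $\bullet\varphi\in s$ iff $\varphi\in s\setminus\kappa(s)$.

(b) If $W\varphi\in s$, then $\varphi\in\kappa(s)$. If $\varphi\in\kappa(s)\setminus s$, then $W(\varphi\wedge\chi)\in s$ for some $\chi$.

(c) $\varphi\in\kappa(s)$ iff $\varphi$ holds throughout some cell. Every directed subset of $\kappa(s)$ holds throughout a single cell.

(d) For $\mathbf R$ there is at most one cell. For $\mathbf K$ and $\mathbf T$ there is exactly one, and for $\mathbf T$ it contains $s$.

*Proof.* Let

$$\kappa_0=\{\varphi\mid\Delta(\varphi\vee\chi)\wedge\circ(\varphi\vee\chi)\in s\text{ for all }\chi\}.$$

By replacement, $\kappa_0$ is closed under provable consequence. It also satisfies (a). The directions from left to right follow by taking $\chi=\bot$ and using E1 and E2. The converses follow from M1–M3 with E1, and from M4, respectively.

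Call $\varphi\in\kappa_0$ *visible* if $\varphi\in s$ or $\neg\varphi\notin\kappa_0$. Visible formulas are consistent. Let $\kappa(s)$ consist of the formulas provably implied by some visible formula. If $\varphi$ or $\neg\varphi$ is in $\kappa_0$, then one of the two is visible, and every member of $s\cap\kappa_0$ is visible. So (a) also holds for $\kappa(s)$.

By (a) for $\kappa_0$, we have $W\varphi\in s$ iff $\varphi$ is visible and $\varphi\notin s$. This gives (b); for its second part, let $\chi$ be a visible formula implying $\varphi$.

For $\mathbf M$, the cells are the sets $\{t\mid\Gamma\subseteq t\}$ with $\Gamma\subseteq\kappa(s)$ directed. In the other cases, R1 and R2 make $\kappa_0$ closed under conjunction. Then $\kappa(s)=\kappa_0$ if $\bot\notin\kappa_0$, and $\kappa(s)=s$ otherwise. So $\kappa(s)$ is empty or directed. If it is empty we take no cell, and otherwise we take the single cell $\{t\mid\kappa(s)\subseteq t\}$. In all cases, Lindenbaum's lemma shows that cells are nonempty and that (c) holds.

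Finally, N and (a) give $\top\in\kappa(s)$. The axioms E1 and E4 refute every $W\varphi$, so for $\mathbf T$ part (b) gives $\kappa(s)\subseteq s$. This proves (d). ∎

#### 4.4.2 Prescribing the high orders

**Definition 14.** Formulas $\psi_1,\dots,\psi_k$ are *independent* if each $\nabla\psi_i$ is true in some $\Lambda$-tree and, for all $i\ne j$ and $m,n\ge0$, some $\Lambda$-tree gives $\nabla^m\psi_i$ and $\nabla^n\psi_j$ different truth values.

Given $q\ge4$, a *pattern* is a function $\mathbb Z/q\to\{0,1\}$. When $\Lambda=\mathbf T$, we admit only patterns with at most one zero. A *profile* is a $k$-tuple $\rho$ of patterns. A tree *has profile* $\rho$ if, for each $i$ and all large $n$, its $\psi_i$-trace has the digit $\rho_i(n)$ at position $n$.

The next lemma is the central step. It says that independent formulas obey no constraint at all as far as profiles are concerned.

**Lemma 15.** If $\psi_1,\dots,\psi_k$ are independent, there is $q\ge4$ such that, for every profile $\rho$ and every $v\subseteq\mathbf P$, some $\Lambda$-tree has profile $\rho$ and root valuation $v$.

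*Proof.* Replacing each $\psi_i$ by $\nabla\psi_i$ only shifts traces and profiles. So we may assume that each $\psi_i$ is false in $O$ and true in some tree. All trees below are $\Lambda$-trees. Write $J(T_1,\dots,T_m)$ for $[\emptyset;\{T_1,\dots,T_m\}]$, and let $I=\{1,\dots,k\}$.

*Step 1: controlling the initial digits.* Call a tree *calm* if it agrees with $O$ on all subformulas of the $\psi_i$. If $\chi$ has the same value at a looped root and at all its children, then $\nabla\chi$, $\bullet\chi$ and $\nabla^\omega\chi$ are false at that root, as they are in $O$. Two facts follow by induction on formulas. First, $J$ applied to calm trees gives a calm tree. Second, for any $T$, the tree $J^h(T)$ agrees with $O$ on all formulas of depth less than $h$. So $J^h(T)$ is calm for large $h$.

Regard the $\psi_i$-trace of $T$ as a power series $x_i(T)\in\mathbb F_2[[z]]$, with coefficients $x_{i,n}(T)$. By (L),

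$$x_{i,n+1}(J(T))=x_{i,n}(J(T))+x_{i,n}(T).\tag{2}$$

For calm $T$ the constant term of $x_i(J(T))$ is $0$, and so

$$x_i(J(T))=\frac{z}{1+z}\,x_i(T).\tag{3}$$

By (2), $J$ preserves the property $x_i\ne0$. Hence there are calm trees $T_i$ with $x_i(T_i)\ne0$. Put

$$Y=Y_0=J(O,T_1,\dots,T_k),\qquad Y_{r+1}=J(O,Y_r).$$

By (L), there are numbers $a_i$ such that the $\psi_i$-trace of $Y_r$ consists of $a_i+r$ zeros followed by ones. That is, $x_i(Y_r)=z^{a_i+r}/(1+z)$.

*Step 2: separating two traces infinitely often.* For $i\ne j$, put

$$\delta_n(T)=x_{i,a_i+n}(T)+x_{j,a_j+n}(T)\qquad(n\ge0).$$

By independence, $\delta(T)$ is nonzero for some $T$. By (2), $J$ preserves this property, so we may take $T$ calm. The series

$$f(T)=z^{a_j}x_i(T)+z^{a_i}x_j(T)$$

has $\delta_n(T)$ as its coefficient at $a_i+a_j+n$, and is therefore nonzero. By (3), $f(J^h(T))=z^h(1+z)^{-h}f(T)$. A nonzero polynomial is not divisible by every power of $1+z$, so for some $h$ this series is not a polynomial. Thus $T_{ij}=J^h(T)$ has $\delta_n(T_{ij})=1$ for infinitely many $n$.

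By Proposition 5, choose a power of two $q\ge4$ that is an eventual period of all $k$ traces of every $T_{ij}$. Call a tree *periodic* if its $k$ traces have eventual period $q$. For periodic $T$ and $r\in\mathbb Z/q$, let

$$T[r]=\{i\in I\mid x_{i,a_i+n}(T)=1\text{ for all large }n\equiv r\}.$$

Then $Y[r]=I$ for all $r$. For $0\le r<q$, put $H_r=J^{q-1}(Y_{r+1})$. Since $(1+z)^q=1+z^q$, equation (3) gives

$$x_i(H_r)=\frac{z^{a_i+r+q}}{1+z^q}.$$

So $H_r[r]=I$, and $H_r[r']=\emptyset$ for $r'\ne r$.

*Step 3: two operations.* Digits are now indexed as in the definition of $T[r]$, and we consider only large positions.

(i) If $G$ is a finite set of periodic trees, then $T'=[\emptyset;\{Y,H_r\}\cup G]$ is periodic, with

$$T'[r+1]=I\setminus\bigcap_{T\in G}T[r],\qquad T'[r']=I\quad\text{for }r'\ne r+1.$$

Here the empty intersection is $I$. Indeed, $Y$ and $H_r$ disagree at every residue except $r$, so the root has the digit $1$ at every residue except possibly $r+1$. In particular it has $1$ at $r$. Its next digit is then $0$ exactly when all children have $1$ at $r$.

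(ii) If $T$ is periodic and $T[r-1]=I$, then some periodic $T'$ has $T'[r+1]=T[r]$.

To see this, let $F=J(Y,H_{r-1})$ and $T'=J(H_{r-1},F,T)$. By (i), $F$ has zeros exactly at residue $r$. So $H_{r-1}$ and $F$ both have $1$ at $r-1$, both have $0$ at $r$, and disagree elsewhere. The root thus has $1$ at all residues other than $r$ and $r+1$. At $r-1$ the root and all children have $1$, so the root has $0$ at $r$. Its digit at $r+1$ is therefore the digit of $T$ at $r$.

*Step 4: isolating one digit.* Let $\mathcal B_r=\{T[r]\mid T\text{ periodic}\}$, and let $B\in\mathcal B_r$. By (i), some periodic $T$ has $T[r+1]=I\setminus B$ and $T[r]=I$. Applying (i) and (ii) to $T$ at residue $r+1$ puts both $B$ and $I\setminus B$ in $\mathcal B_{r+2}$. Repeated use of (i) then puts both in every $\mathcal B_{r'}$.

So $\mathcal B_r$ does not depend on $r$ and is closed under complements. The trees $T_{ij}$ show that it separates the points of $I$. Hence each $\{i\}$ is an intersection of its members.

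Apply (i) to such an intersection, and discard the offsets $a_i$. For each $i$ and $r$ we obtain a tree $E_{i,r}$ whose $k$ traces are eventually all ones, except that the $i$th trace has zeros at the positions congruent to $r$.

*Step 5: realizing $\rho$.* Let

$$G=\{Y\}\cup\{E_{i,r}\mid\rho_i(r+1)=1\}.$$

At a large position $n$ of the $i$th trace, two members of $G$ disagree if $\rho_i(n+1)=1$, and all members have the digit $1$ otherwise. For $\Lambda\ne\mathbf T$, rule (P) shows that $\langle v;G\rangle$ has profile $\rho$.

For $\Lambda=\mathbf T$, take $[v;G]$. Its digit at $n+1$ is $1$ whenever $\rho_i(n+1)=1$. If $\rho_i(n+1)=0$, then $\rho_i(n)=1$. So the root and all children have $1$ at $n$, and (L) gives $0$ at $n+1$. ∎

#### 4.4.3 Completeness

Fix independent $\psi_1,\dots,\psi_k$, and $q$ as in Lemma 15. For each $\psi=\psi_i$, we give every $s$ a *label* $\ell_i(s)\in\{0,1,*\}$. We omit the index when treating a single formula.

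- For $\mathbf T$: the label is $1$ if $\nabla^\omega\psi\in s$, and $*$ otherwise.
- For $\mathbf M$, $\mathbf R$, $\mathbf K$: the label is $1$ if some $\psi^{(m)}$ is in $s$, it is $0$ if $s$ meets some $\mathcal Z_m(\psi)$, and it is $*$ otherwise.

The labels $0$ and $1$ exclude each other. Indeed, the induction in Proposition 9, with Lemma 13(a),(b) in place of the truth conditions, gives $\vdash\zeta\to\neg\nabla^n\psi$ for $\zeta\in\mathcal Z_m(\psi)$ and $n>m$.

**Lemma 16.** Let $\Lambda\ne\mathbf T$.

(a) $\ell(s)=0$ iff $\ell$ is constantly $0$ or constantly $1$ on some cell of $s$.

(b) If $\ell(s)\ne1$, then on some cell of $s$, $\ell$ omits the value $0$ or omits the value $1$.

*Proof.* Write $\mathcal Z_m$ for $\mathcal Z_m(\psi)$.

(a) Let $m+1$ be least such that $s$ meets $\mathcal Z_{m+1}$. Then $s$ contains $W(\gamma\wedge\chi)$ for some $\chi$ and some $\gamma\in\mathcal Z_m\cup\{\psi^{(m)}\}$. By Lemma 13(b),(c), $\gamma$ holds throughout a cell.

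Conversely, let $\ell$ be constantly $0$ or constantly $1$ on a cell. By compactness, a single $\gamma\in\mathcal Z_m\cup\{\psi^{(m)}\}$ holds throughout it, for some $m$. So $\gamma\in\kappa(s)$. If $\gamma\notin s$, then $s$ meets $\mathcal Z_{m+1}$ by Lemma 13(b). If $\gamma\in s$, then $\gamma\ne\psi^{(m)}$, since otherwise $\nabla^{m+2}\psi\in s$ and $\nabla^{m+1}\psi\in\kappa(s)$, contrary to Lemma 13(a). So $s$ meets $\mathcal Z_m$.

(b) Let $\zeta\in\mathcal Z_m$. Since $\psi^{(m+1)}\notin s$, axiom Z puts $\Delta\psi^{(m)}$ or $\Delta\zeta$ in $s$. As $\psi^{(m)}$ and $\zeta$ are jointly inconsistent, it follows that $\neg\psi^{(m)}$ or $\neg\zeta$ is in $\kappa(s)$.

If $\neg\psi^{(m)}\notin\kappa(s)$ for some $m$, then the same holds for all larger $m$. Hence $\kappa(s)$ includes one of the directed sets $\{\neg\psi^{(m)}\mid m\ge0\}$ and $\{\neg\zeta\mid\zeta\in\bigcup_m\mathcal Z_m\}$. Now apply Lemma 13(c). ∎

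A pattern *fits* the label $b\in\{0,1\}$ if it is constantly $b$, and fits $*$ if it is not constant. A profile $\rho$ *fits* $s$ if each $\rho_i$ fits $\ell_i(s)$. The next lemma chooses profiles for the children, given a profile for the root.

**Lemma 17.** If $\rho$ fits $s$, one can attach a set $P_C$ of profiles to each cell $C$ of $s$ so that:

- (P1) every $t\in C$ is fitted by a member of $P_C$, and every member of $P_C$ fits some $t\in C$;
- (P2) $\rho_i(r+1)=1$ iff for every cell $C$ there are $\sigma,\sigma'\in P_C$ with $\sigma_i(r)\ne\sigma'_i(r)$;
- (P3) for $\mathbf T$, if $\rho_i(r+1)=0$, then $\sigma_i(r)=1$ for all $\sigma\in P_C$.

*Proof.* It suffices to find, for each index separately, sets $Q_C$ of patterns with these properties. We then let $P_C$ consist of the profiles that fit some member of $C$ and have their components in the respective sets. By (P1) for the other indices, every pattern in $Q_C$ occurs as a component.

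So omit the index, and put $A=\{r\mid\rho(r+1)=1\}$. For a pattern $c$, let $c^r$ be $c$ with its value at $r$ changed. The *disagreement set* of $Q_C$ is the set of residues at which two of its members differ. Condition (P2) says that $A$ is the intersection of the disagreement sets.

First let $\Lambda=\mathbf T$. The unique cell has a member labelled $*$. If $\nabla^\omega\psi\notin s$, this is $s$ itself. Otherwise $\nabla\nabla\psi\in s$, so some member of the cell omits $\nabla\psi$, and hence omits $\nabla^\omega\psi$. Let $c$ be constantly $1$. Put $Q_C=\{c^r\mid r\in A\}$, and add $c$ if some member of $C$ is labelled $1$. As $|A|\ge3$, all three conditions hold.

Now let $\Lambda\ne\mathbf T$, and let $L$ be the set of labels on $C$.

1. If $L=\{0\}$ or $L=\{1\}$, let $Q_C$ contain just the corresponding constant. The disagreement set is empty.
2. If $*\in L$, $L\ne\{0,1,*\}$ and $A\ne\emptyset$, put $Q_C=\{c\}\cup\{c^r\mid r\in A\}$. Here $c$ is constantly $b$ if $L=\{b,*\}$, and takes each value at least twice if $L=\{*\}$. The disagreement set is $A$.
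3. Otherwise, let $Q_C$ consist of all patterns that fit a label in $L$. The disagreement set is $\mathbb Z/q$.

Each choice satisfies (P1). If $\ell(s)=0$, then $A=\emptyset$, and case 1 occurs by Lemma 16(a). If $\ell(s)\ne0$, then case 1 does not occur, so every disagreement set includes $A$. This proves (P2) when $\ell(s)=1$, since then $A=\mathbb Z/q$. When $\ell(s)=*$, Lemma 16(b) provides a cell in case 2. ∎

A tree *agrees with $s$ on $\Sigma$* if it satisfies exactly those members of $\Sigma$ that belong to $s$.

**Lemma 18.** Let $\Sigma$ be a finite set of formulas, closed under subformulas, whose $\omega$-subformulas are among $\nabla^\omega\psi_1,\dots,\nabla^\omega\psi_k$. If $\rho$ fits $s$, then some $\Lambda$-tree has profile $\rho$ and agrees with $s$ on $\Sigma$.

*Proof.* By induction on the greatest rank $\alpha$ in $\Sigma$. For $\alpha=0$, use Lemma 15 with $v=s\cap\mathbf P$.

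Let $\alpha>0$. Let $\Sigma_1$ be the closure under subformulas of the following formulas:

- each $\chi$ such that $\nabla\chi$, $\bullet\chi$ or $\nabla^\omega\chi$ is in $\Sigma$;
- for each $\nabla^\omega\psi_i\in\Sigma$, one formula $\nabla^l\psi_i$ with $\nabla^{l+1}\psi_i\notin s$, if there is one.

All these have rank below $\alpha$.

Take sets $P_C$ as in Lemma 17, and choose a finite family $\mathcal C$ of cells of $s$ with two properties. First, (P2) remains true when restricted to $\mathcal C$. Second, if a member of $\Sigma_1$, or the negation of one, lies in $\kappa(s)$, then it holds throughout some cell in $\mathcal C$. Each property needs only finitely many cells. For $\Lambda\ne\mathbf M$, take all cells.

*Witnesses for high orders.* For each $C\in\mathcal C$ and $\sigma\in P_C$, choose $t\in C$ fitted by $\sigma$. The induction hypothesis gives a tree with profile $\sigma$ that agrees with $t$ on $\Sigma_1$. Choose $n_0$ so that these finitely many trees follow their profiles from position $n_0$ on.

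*Witnesses for low orders.* Put

$$\Sigma_2=\Sigma_1\cup\{\nabla^n\psi_i\mid n<n_0,\ \nabla^\omega\psi_i\in\Sigma\}.$$

This set is closed under subformulas, and its ranks are still below $\alpha$. For each $C\in\mathcal C$, choose finitely many $t\in C$ that realize all the assignments to $\Sigma_2$ realized in $C$. For each of them, (P1) and the induction hypothesis give a tree that agrees with $t$ on $\Sigma_2$ and has a profile in $P_C$.

Let $G_C$ consist of the witnesses of both kinds for $C$. For $\Lambda=\mathbf T$, let $T=[s\cap\mathbf P;G_C]$, where $C$ is the unique cell. Otherwise let $T$ have a plain root with valuation $s\cap\mathbf P$ and groups $G_C$ for $C\in\mathcal C$. By Lemma 13(d), $T$ is a $\Lambda$-tree.

The profiles occurring in $G_C$ are exactly those in $P_C$. So $T$ has profile $\rho$. For a plain root this follows from (P2) and rule (P). For a looped root it follows from (P2), (P3) and rule (L), as in Step 5 of Lemma 15.

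For $\chi\in\Sigma_1$, the truth values of $\chi$ in $G_C$ are exactly its truth values in $C$. By Lemma 13(c) and the choice of $\mathcal C$, we obtain:

(†) The truth set of $\chi$ is a neighborhood of the root iff $\chi\in\kappa(s)$, and likewise for $\neg\chi$.

For $\mathbf T$, we assert (†) only when the root agrees with $s$ on $\chi$; it then holds because $s\in C$.

We now show, by induction on formulas, that $T$ agrees with $s$ on $\Sigma$. Variables and Boolean connectives are immediate. The cases $\nabla\chi$ and $\bullet\chi$ follow from (†) and Lemma 13(a). It remains to treat $\nabla^\omega\psi_i\in\Sigma$.

Suppose that $\nabla^\omega\psi_i\in s$. Then $\rho_i$ is constantly $1$. For $n\ge n_0$, condition (P2) gives, in every group, two witnesses for high orders that disagree on $\nabla^n\psi_i$. For $n<n_0$, we have $\nabla^{n+1}\psi_i\in s$, so $\nabla^n\psi_i$ takes both values in every cell. Then every group has two witnesses for low orders that disagree on it. Hence $T\vDash\nabla^{n+1}\psi_i$ for all $n\ge0$.

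Suppose that $\nabla^\omega\psi_i\notin s$. If $\rho_i$ has a zero, then $T\nvDash\nabla^\omega\psi_i$, because $T$ has profile $\rho$. Otherwise $\ell_i(s)=1$, so $\Lambda\ne\mathbf T$ and some $\psi_i^{(m)}$ is in $s$. By (1), some $\nabla^{l+1}\psi_i$ is not in $s$, and for one such $l$ we have put $\nabla^l\psi_i$ in $\Sigma_1$. By (†) and Lemma 13(a), $T\nvDash\nabla^{l+1}\psi_i$. ∎

**Theorem 19.** For $\Lambda\in\{\mathbf M,\mathbf R,\mathbf K,\mathbf T\}$, the system $\Lambda^\omega$ is sound and complete with respect to the frames for $\Lambda$, and with respect to $\Lambda$-trees. In particular, $\mathbf T$ plus U and replacement under $\nabla^\omega$ axiomatizes both the factive filters and the reflexive Kripke frames.

*Proof.* Soundness is Proposition 9. We show that each consistent $\theta$ is true in a $\Lambda$-tree, by induction on the number $k$ of its $\omega$-subformulas $\nabla^\omega\psi_1,\dots,\nabla^\omega\psi_k$. If $\theta$ is not reduced, use the induction hypothesis and soundness.

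If $\theta$ is reduced, Lemma 10 shows that the formulas

$$\nabla\psi_i\qquad\text{and}\qquad\neg(\nabla^m\psi_i\leftrightarrow\nabla^n\psi_j)\quad(i\ne j)$$

are consistent. Each has fewer than $k$ $\omega$-subformulas, since a longest $\nabla^\omega\psi_h$ occurs in none of them. By the induction hypothesis, $\psi_1,\dots,\psi_k$ are independent. (For $k=0$ this is vacuous.) Choose $s$ containing $\theta$ and a profile fitting $s$, and apply Lemma 18 to the subformulas of $\theta$. ∎

### 4.5 Consequences

**Corollary 20.** Each of the seven logics has the finite model property and is decidable.

*Proof.* The finite model property is part of Theorems 12 and 19. For decidability we use Harrop's argument [8]. The theorems are recursively enumerable. So are the formulas with a finite countermodel in the given class: in a finite model the sequence $X,\nabla X,\nabla^2X,\dots$ eventually repeats, so truth is computable. ∎

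Call an operation $f$ on the subsets of a frame a *solution of* U if $f(X)=\nabla X\cap f(\nabla X)$ for all $X$. The intended reading of $\nabla^\omega$ is the greatest solution, and the constantly empty operation is the least.

**Corollary 21.** Let $\Lambda\in\{\mathbf E,\mathbf E_c,\mathbf{EN},\mathbf T\}$. Every formula valid on the frames for $\Lambda$ remains valid when $\nabla^\omega$ is read as an arbitrary solution of U. In particular, if $\chi$ does not contain $\nabla^\omega$ and $\chi\to\nabla^\omega\varphi$ is valid on these frames, then $\chi$ is unsatisfiable on them.

*Proof.* The system $\Lambda^\omega$ is complete, and it is sound for every solution. For the second claim, use the least solution. ∎

Thus positive introspection makes a large difference. In **S4**, the satisfiable formula $\nabla\nabla p$ implies ignorance of every order. Over reflexive frames, no satisfiable formula of Fan's language does.

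## 5 Failure of Finite Axiomatizability

The axioms Z have unbounded depth. We show that this cannot be avoided.

**Theorem 22.** Let $\mathbb F$ be a class of monotone frames containing all finite serial Kripke frames. No set of $\mathbb F$-valid formulas of bounded depth generates all $\mathbb F$-valid formulas by substitution, modus ponens and replacement of equivalents. In particular, with these rules, none of $\mathbf M^\omega$, $\mathbf R^\omega$, $\mathbf K^\omega$ is finitely axiomatizable.

*Proof.* Fix $m\ge1$, and consider the following Kripke frame $\mathcal F$, where $1\le j<m$:

$$R(o)=\{o\},\quad R(g)=\{g,o\},\quad R(c_1)=\{g\},\quad R(c_{j+1})=\{c_j\},\quad R(u)=\{g,c_m\}.$$

Define *deviant truth* on $\mathcal F$ like ordinary truth, except that all formulas $\nabla^\omega\chi$ are false at $u$. No state sees $u$, so the two notions agree at all other states. Deviant truth still interprets each modality by an operation on sets. Hence the deviantly valid formulas are closed under substitution, modus ponens and replacement. It suffices to show that they include all $\mathbb F$-valid formulas of depth at most $m$, but omit some $\mathbb F$-valid formula.

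For the first point, take any valuation on $\mathcal F$, and add new states with

$$R(d_1)=\{g,o\},\qquad R(d_{j+1})=\{d_j,c_j\},\qquad R(u')=\{g,d_m\}.$$

Give $d_j$ the valuation of $c_j$, and $u'$ that of $u$. The enlarged frame belongs to $\mathbb F$, and we use ordinary truth on it.

Every formula $\nabla\chi$ is false at $o$ and at each $c_j$. So at $g$, all the formulas $\nabla^n\chi$ with $n\ge1$ have the same value. By induction on $j$, they also have this value at $d_j$ whenever $n\ge j$. Thus $g$ and $d_m$ agree on $\nabla^m\chi$. Hence every $\nabla^\omega\chi$ is false at $u'$.

Next, $c_j$ and $d_j$ agree on all formulas of depth less than $j$, by induction on formulas. In the modal case, $j\ge2$ and the states $c_{j-1},d_{j-1}$ agree on the argument $\chi$. So $\nabla\chi$ and $\nabla^\omega\chi$ are false at both $c_j$ and $d_j$. The formula $\bullet\chi$ has the same value at both, since they also agree on $\chi$.

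It follows that deviant truth at $u$ coincides with ordinary truth at $u'$ for formulas of depth at most $m$. So the $\mathbb F$-valid formulas of that depth are deviantly valid.

For the second point, make $p$ true only at $g$, and put

$$\zeta_1=W(p^{(0)}\wedge\top),\qquad\zeta_{j+1}=W(\zeta_j\wedge\top).$$

Then $\zeta_j\in\mathcal Z_j(p)$. Among the states other than $u$, each $p^{(l)}$ is true only at $g$, and $\zeta_j$ is true only at $c_j$. So $\nabla p^{(m)}\wedge\nabla\zeta_m$ is deviantly true at $u$, while $p^{(m+1)}$ is not. This refutes an instance of Z, which is $\mathbb F$-valid by Proposition 9. ∎

## 6 Conclusion and Future work

We have axiomatized ignorance of every order, together with Fitchean and first-order ignorance, over Fan's six classes of neighborhood frames and over factive filters. The unfolding axiom and replacement suffice over the three non-monotone classes and over factive filters. Over monotone frames, quasi-filters and filters, Hilbert systems with modus ponens and replacement need infinitely many schemas, and the axioms Z provide them. All seven logics are decidable and have the finite model property.

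Several questions remain open. We have not determined the complexity of these logics, and the nested induction in Lemma 18 gives no elementary bound on the size of models. We do not know whether unfolding suffices over reflexive and symmetric frames. Our construction does not apply there, since it adds new roots without changing what their children see. Finally, one could add public announcements, as in [3]. Fan's reduction axiom for $\nabla$ handles each finite order separately, and it is not clear whether announcements can still be eliminated in the presence of $\nabla^\omega$.
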